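# Experimental Evaluation of Individualized Treatment Rules under Many Budget Constraints: An Exact Identity and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $K$ treatments has its own budget, an individualized treatment rule (ITR) needs $K-1$ thresholds, which are usually fitted on the sample used for evaluation. We determine the statistical cost of this fitting for $n$ independent units and an arbitrary fixed scoring rule without ties. Our main result is an exact finite-sample identity. It implies that, for a natural choice of thresholds, the in-sample value estimates the population value of the fitted rule with zero bias, the variance formula of a fixed rule, and Hoeffding's tail bound. This holds even when $K=n$.

We then study the population average prescriptive effect (PAPE) as a function of the budgets. With bounded outcomes and equal randomization probabilities, this $(K-1)$-dimensional surface can be estimated with mean squared error at most $21K/n$, averaged uniformly over budgets. No smoothness is assumed, and the rate is the same as for a single unconstrained rule. The average of the surface, which extends the area under the prescriptive effect curve (AUPEC), is estimated without bias. If budgets are weighted by a symmetric Dirichlet distribution whose integer parameters sum to $N\le n$, the minimax risk for both the surface and its average is of order $\min(N,K^2)/n$.

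## 1 Introduction

Many programs assign people to one of a large number of options with limited capacity. Refugees are placed in towns, students in schools, and job seekers in training courses. A machine learning algorithm supplies a score for each person and option, and the program maximizes the total score subject to its capacities. Before adopting such an ITR, a policy maker wants to know how it compares with a lottery, and how the answer depends on the capacities.

Imai and Li (2023) answered these questions for a binary treatment. They proposed the PAPE and the AUPEC, and derived bias bounds and exact variances without assuming that the scores are accurate. They left non-binary treatments for future work. Their analysis rests on the fact that a single threshold is an order statistic.

Two difficulties arise with $K$ treatments. First, $K-1$ thresholds are fitted jointly, so one expects overfitting that grows with $K$. Second, one extra place in a treatment can set off a chain of $K-1$ reassignments. When the scores are inaccurate, every link of the chain can move the outcome in the same direction. We show that the first difficulty is absent and that the second is confined to exceptional budgets. We assume throughout that units are independent and identically distributed and that the scoring rule is fixed and has no ties.

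First, we prove that the fitted rule satisfies exactly the same product identity as a rule chosen in advance (Theorem 1). For bounded outcomes and independent, equal-probability randomization, this gives unbiasedness, an exact variance, and a finite-sample confidence interval for the PAPE of the fitted rule (Theorem 2). None of them contains a correction for fitting the thresholds.

Second, we use the identity to show that outcome changes along a chain of reassignments must cancel. With bounded outcomes, the sensitivity of the value to the budgets can be of order $K$ at a particular budget. Its root mean square over all budgets is nevertheless at most $\sqrt K+1$ (Theorem 3).

Third, under the same conditions as Theorem 2, we estimate the PAPE at all budgets with average squared error of order $K/n$, and the AUPEC without bias (Theorem 4). Consistency in this average sense therefore requires only that the number of units per treatment grows. Theorem 5 gives matching lower bounds. It also shows that the average over budgets cannot be replaced by a maximum.

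**Relevant Literature.** For binary treatments, asymptotic inference under a budget is developed by Bhattacharya and Dupas (2012) and Luedtke and van der Laan (2016), and for averages over budgets by Yadlowsky et al. (2021). Sverdrup et al. (2023) allow several treatments that share one budget. Feng et al. (2026) connect optimal allocation with volume-under-surface summaries. Separate capacities lead to semi-discrete optimal transport, for which Sadhu, Goldfeld and Kato (2023) give limit theory with a fixed number of atoms. Our results hold for every $K\le n$ and require no densities.

Our thresholds are market-clearing prices. Hsu et al. (2016) study how such prices generalize to new samples, using uniform convergence bounds that grow with the number of goods. The particular thresholds we use appear in Ndiaye (2025), who obtains marginal conformal coverage from them.

The closest result is Theorem 2 of Xu (2026). It expresses the expected optimal cost of matching independent points to fixed targets as a Dirichlet average of population transport costs. The unweighted case of our Theorem 1 is the distributional counterpart of that identity, and we do not count it as a contribution. What we add is an arbitrary weight on each unit and treatment, which need not be related to the score being optimized. This is what controls the fluctuations of outcomes.

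Changing variables to dual potentials and applying the directed matrix-tree theorem is a technique used by Mordant (2026) for the assignment problem with independent uniform costs. Theorem 3 was suggested by an estimate of Davie (2007), who bounds the time integral of the derivative of a bounded function along a Brownian path. To our knowledge, Theorems 2–5 and the weighted identity behind them are new.

## 2 Evaluation Metrics

We first define ITRs under several budget constraints and then extend the PAPE and the AUPEC to them.

### 2.1 The Setup

There are $K\ge2$ treatments, indexed by $[K]=\{1,\dots,K\}$. Unit $i$ has covariates $X_i$, potential outcomes $Y_i(1),\dots,Y_i(K)$, and experimental treatment $T_i$. We write $Z_i$ for all of these variables and set $\mu_k=\mathbb E\,Y_i(k)$.

**Assumption 1 (No Interference and Random Sampling).** The observed outcome is $Y_i=Y_i(T_i)$, and $Z_1,\dots,Z_n$ are independent copies of a variable $Z$.

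A scoring rule is a measurable map $s:\mathcal X\to\mathbb R^K$. We treat it as fixed, as is appropriate when it was learned from separate data. It need not be related to the outcomes.

**Assumption 2 (No Ties).** For $j\ne k$, the distribution of $s_j(X)-s_k(X)$ has no atoms.

One can enforce this assumption by adding arbitrarily small continuous noise to the scores and counting the noise among the covariates.

**Assumption 3 (Randomization and Bounded Outcomes).** $T$ is uniform on $[K]$ and independent of the covariates and potential outcomes, and $|Y(k)|\le1$ for all $k$.

Treatments are thus assigned independently across units. Appendix A.7 extends our mean squared error bounds to the complete randomization used by Imai and Li.

### 2.2 The Prescriptive Effect Surface

Given thresholds $c\in\mathbb R^K$, always normalized by $c_K=0$, define an ITR and its treatment shares by
$$f_c(x)=\arg\max_k\{s_k(x)-c_k\},\qquad \rho_k(c)=\Pr\{f_c(X)=k\}.$$
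A budget is a point $p$ of the open simplex $\Delta=\{p:p_k>0,\ \sum_kp_k=1\}$. Every budget has thresholds $c(p)$ with $\rho(c(p))=p$, and the resulting rule is almost surely unique (Appendix A.1). Its value and its PAPE are
$$V(p)=\mathbb E\,Y(f_{c(p)}(X)),\qquad \tau(p)=V(p)-\langle p,\mu\rangle .$$
Thus $\tau(p)$ is the gain over a lottery with the same shares. We call $\tau$ the *prescriptive effect surface*.

### 2.3 Averaging over Budgets

For a vector $\alpha$ of $K$ positive integers, let
$$N=\sum_k\alpha_k,\qquad \Gamma_\alpha=\mathbb E_{p\sim\mathrm{Dir}(\alpha)}\,\tau(p).$$
When $\alpha=(1,\dots,1)$, the Dirichlet distribution is uniform and $N=K$. We then call $\Gamma_\alpha$ the AUPEC. Larger values of $N$ describe a policy maker who knows the budget more precisely.

For $K=2$, the uniform case is the AUPEC of Imai and Li without a minimum score for treatment. Appendix A.7 covers the version with a minimum score.

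## 3 Estimation and Inference for a Given Budget

### 3.1 Fitting the Thresholds

Let $a=(a_1,\dots,a_K)$ be positive integers with sum $n$. Let $\sigma=(\sigma_1,\dots,\sigma_n)$ maximize $\sum_is_{\sigma_i}(X_i)$ among assignments that give treatment $k$ to exactly $a_k$ units. This is a transportation linear program. Its solution is almost surely unique by Assumption 2.

Let $W_k$ be the largest total score of the first $n-1$ units when the counts are $a-e_k$, where $e_k$ is the $k$th coordinate vector. Our fitted thresholds are
$$\hat c_k=W_K-W_k .$$
The optimal total for all $n$ units is $\max_k\{s_k(X_n)+W_k\}$, and hence
$$\sigma_n=f_{\hat c}(X_n).\tag{1}$$
The proof of Theorem 1 also shows that every $\sigma_i$ maximizes $s_k(X_i)-\hat c_k$. So $f_{\hat c}$ reproduces the sample assignment up to ties and extends it to new units.

### 3.2 An Exact Identity

Let $\theta(z,k)$ be a positive weight, and define
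$$m_k(c)=\mathbb E[\theta(Z,k)\mathbf 1\{f_c(X)=k\}],\qquad M(c)=\sum_km_k(c).$$
For fixed $c$, independence shows that $\prod_i\theta(Z_i,f_c(X_i))/M(c)^n$ has mean one. Our main theorem says that fitting the thresholds preserves this property exactly.

**Theorem 1 (Exact Identity for the Fitted Rule).** *Under Assumptions 1 and 2, let $\theta$ be measurable and bounded away from zero and infinity. Then*
$$\mathbb E\left[\prod_{i=1}^n\frac{\theta(Z_i,\sigma_i)}{M(\hat c)}\right]=1.\tag{2}$$
*Moreover, under the probability measure that has this product as its density, $m(\hat c)/M(\hat c)$ follows $\mathrm{Dir}(a)$. In particular, $\theta\equiv1$ gives $\rho(\hat c)\sim\mathrm{Dir}(a)$.*

See Appendix A.2 for the proof. The choice $\theta=e^{\lambda g}$ yields the following consequence.

**Corollary 1 (Absence of Overfitting).** *Under Assumptions 1 and 2, let $g(z,k)$ be bounded and measurable. Write $v_g(c)$ and $w_g(c)$ for the mean and variance of $g(Z,f_c(X))$, and let $R=\sum_ig(Z_i,\sigma_i)-n\,v_g(\hat c)$. Then*
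$$\mathbb E R=0,\qquad \mathbb E R^2=n\,\mathbb E\,w_g(\hat c).$$
*If $|g|\le1$, then $\mathbb E\,e^{\lambda R}\le e^{n\lambda^2/2}$ for all real $\lambda$.*

The number of treatments does not appear. When $K=n$, we fit $n-1$ thresholds to $n$ units. The in-sample average is still within order $n^{-1/2}$ of the population mean under the fitted rule.

### 3.3 The PAPE of the Fitted Rule

Put $q=a/n$. The gain of the fitted rule over the lottery with shares $q$ is
$$\tau_a^{\rm fit}=V(\rho(\hat c))-\langle q,\mu\rangle .$$
We estimate it by the direct extension of the estimator of Imai and Li:
$$\hat\tau_a=\frac1n\sum_{i=1}^n\psi(Z_i,\sigma_i),\qquad \psi(Z_i,k)=K\,Y_i\,(\mathbf 1\{T_i=k\}-q_{T_i}).$$

**Theorem 2 (Unbiasedness, Exact Variance, and Confidence Interval).** *Under Assumptions 1–3,*
$$\mathbb E(\hat\tau_a-\tau_a^{\rm fit})=0,\qquad \mathbb V(\hat\tau_a-\tau_a^{\rm fit})=\frac{\mathbb E\,w_\psi(\hat c)}{n}\le\frac{K-1}{n}.$$
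*For fixed $\delta\in(0,1)$ and $\lambda\in(0,1/K)$, with probability at least $1-\delta$,*
$$|\hat\tau_a-\tau_a^{\rm fit}|\le\frac{\log(2/\delta)}{n\lambda}+\frac{\lambda}{2(1-\lambda K)}\cdot\frac1n\sum_{i=1}^n\psi(Z_i,\sigma_i)^2 .$$

Appendix A.3 proves Corollary 1 and Theorem 2. The interval is computable from the data, and taking $\lambda$ of order $(nK)^{-1/2}$ gives an expected width of order $\sqrt{K/n}$. The factor $K$ arises because each unit receives only one of the $K$ treatments. It is also present when one evaluates a fixed rule (Wang, Agarwal and Dudík, 2017).

## 4 Estimation and Inference across Budgets

Theorem 2 evaluates the fitted rule, whose population shares differ slightly from the intended budget. To estimate the surface $\tau$, we must know how much this difference matters.

### 4.1 Sensitivity of the Value to the Budget

The gradient $\gamma=\nabla V(p)$ on the simplex is defined up to a common additive constant. We measure its size by
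$$|\nabla V|_p^2=\min_{b\in\mathbb R}\sum_kp_k(\gamma_k-b)^2 .$$

This quantity can be of order $K^2$. Let $X$ be uniform on $[0,1]$, let $s_k(x)=kx$, and let $Y(k)$ be $KX-k$ truncated to $[-1,1]$. At equal budgets, $\gamma_k-\gamma_{k+1}=1$ for every $k<K$, so $|\nabla V|_p^2=(K^2-1)/12$. The next theorem shows that no population can behave this way at more than a small fraction of budgets.

**Theorem 3 (Cancellation along Chains of Reassignments).** *Suppose that Assumptions 1 and 2 hold and $|Y(k)|\le1$ for all $k$. Then $V$ is Lipschitz, and $|\nabla V|_p\le K-1$ almost everywhere. If $p\sim\mathrm{Dir}(\alpha)$, where the $\alpha_k$ are positive integers with sum $N$, then*
$$\mathbb E\,|\nabla V|_p^2\le(\sqrt N+1)^2,\qquad \mathbb E\exp\left(\frac{|\nabla V|_p^2}{8N}\right)\le2 .$$

The proof, in Appendix A.4, writes the gradient as a conditional expectation of total outcomes in a sample of $N$ units. Corollary 1 then keeps those totals within order $\sqrt N$ of a common value.

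### 4.2 Estimating the Surface and the AUPEC

Fix $\alpha$ with $N\le n$. For a budget $p$, draw integer capacities
$$A=\alpha+\mathrm{Multinomial}(n-N,p)$$
independently of the data. Define
$$\hat\tau(p)=\mathbb E(\hat\tau_A\mid p,\text{data}),\qquad \widehat\Gamma_\alpha=\mathbb E_{p\sim\mathrm{Dir}(\alpha)}\,\hat\tau(p).$$
For uniform weights, $\widehat\Gamma_\alpha$ is the simple average of $\hat\tau_a$ over all positive capacity vectors with sum $n$.

**Theorem 4 (Risk Bounds for the Surface and Its Average).** *Under Assumptions 1–3, let $\alpha$ have positive integer entries with sum $N\le n$. Let $p\sim\mathrm{Dir}(\alpha)$ be independent of the data.*

*(a) We have $\mathbb E\,\widehat\Gamma_\alpha=\Gamma_\alpha$ and*
$$\mathbb V(\widehat\Gamma_\alpha)\ \le\ \mathbb E\{\hat\tau(p)-\tau(p)\}^2\ \le\ \mathbb E\{\hat\tau_A-\tau(p)\}^2\ \le\ \frac{21\min(N,K^2)}{n}.$$

*(b) For all $x>0$,*
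$$\Pr\left(|\hat\tau_A-\tau(p)|>17x\sqrt{N/n}\right)\le8e^{-x}.$$

See Appendix A.5 for the proof. For uniform weights, the bound in (a) is $21K/n$. Since it holds for a single draw of $A$, one linear program per budget of interest suffices. The probability in (b) is taken over the budget, the capacities, and the data together.

### 4.3 Optimality

**Theorem 5 (Minimax Lower Bounds).** *There is a universal constant $c_0>0$ with the following property. Let $\alpha=(\ell,\dots,\ell)$ for a positive integer $\ell$, with $N=K\ell\le n$. There is a scoring rule for which every estimator $\widetilde\Gamma$ satisfies*
$$\sup\ \mathbb E(\widetilde\Gamma-\Gamma_\alpha)^2\ \ge\ c_0\,\frac{\min(N,K^2)}{n},$$
*where the supremum is over populations satisfying Assumptions 1–3. The same bound holds for the $\mathrm{Dir}(\alpha)$-averaged squared error of every estimator of the surface. If $n\ge K^2$, the corresponding lower bound for estimating $\tau$ at the single budget $(1/K,\dots,1/K)$ is $c_0K^2/n$.*

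The proof is in Appendix A.6. For symmetric weights, Theorems 4 and 5 determine the minimax risk up to a universal constant. With uniform weights, the whole surface has the same rate $K/n$ as its average. One prescribed budget can be harder by a factor of at least order $K$.

## 5 Concluding Remarks

Exact finite-sample evaluation of ITRs extends from one budget constraint to any number of treatment capacities. The fitted rule can be evaluated with the variance formula of a fixed rule. On average over budgets, the population surface can be learned at the rate for one unconstrained rule.

Several limitations remain. We condition on the scoring rule, so the uncertainty from learning it on the same data is not covered. Theorem 4 does not give a band that is valid at all budgets simultaneously. Our proofs also use the fact that each unit occupies exactly one place, and they do not cover costs that vary across units.

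## A Appendix

### A.1 Population Thresholds and Smoothing

Fix $p\in\Delta$. The function
$$c\mapsto\mathbb E\left[\max_k\{s_k(X)-c_k\}-\max_ks_k(X)\right]+\langle p,c\rangle$$
is finite and convex. By Assumption 2 it is differentiable, with gradient $p-\rho(c)$. Along a ray in a direction $u\neq0$ with $u_K=0$, its asymptotic slope is $\langle p,u\rangle-\min_ku_k>0$. It therefore has a minimizer, which satisfies $\rho(c)=p$.

Suppose that $\rho(c)=\rho(c')$, and put $u=c-c'$. Adding the optimality inequalities for the two rules shows that, almost surely, $u_{f_{c'}(X)}>u_{f_c(X)}$ whenever the rules differ. Both sides have the same mean, so the rules agree almost surely.

For $\varepsilon\in[0,1]$, the *smoothed model* gives unit $i$ the score $S_i=s(X_i)+\varepsilon\xi_i$. Here the $\xi_i$ are independent standard Gaussian vectors, independent of the data. Weights and outcomes do not depend on $\xi_i$. We mark quantities in this model with a superscript $\varepsilon$ when needed, and we use two facts.

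**(C)** If $\varepsilon_r\to0$ and $c_r\to c$, then $\mathbb E\,g(Z,f^{\varepsilon_r}_{c_r})\to\mathbb E\,g(Z,f_c)$ for bounded $g$. This holds because the maximizer at $c$ is almost surely unique.

**(P)** As $\|c\|\to\infty$ with $c_K=0$, we have $\min_k\rho^\varepsilon_k(c)\to0$ uniformly in $\varepsilon$. Indeed, the score differences are tight, so the share of the treatment with the largest threshold vanishes.

By (P), thresholds stay bounded when the budget stays in a compact subset of $\Delta$. Passing to subsequences and using (C) and uniqueness shows that $V$ is continuous and that $V^\varepsilon\to V$ pointwise.

### A.2 Proof of Theorem 1

Steps 1–3 take place in the smoothed model with $\varepsilon>0$.

**Step 1: Derivatives.** Let $\varphi$ and $\Phi$ be the density and distribution function of $\mathcal N(0,\varepsilon^2)$. For $j\ne k$ and $u\in\mathbb R^K$, put
$$\kappa_{jk}(u)=\int\varphi(t-u_j)\,\varphi(t-u_k)\prod_{r\ne j,k}\Phi(t-u_r)\,dt .$$
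This is the density at zero of the difference between coordinates $j$ and $k$ of $u+\varepsilon\xi$, on the event that these two coordinates are the largest. It is positive, bounded, continuous, and symmetric in $j$ and $k$.

For a bounded function $b$, let $\eta_{jk}[b]=\mathbb E\{b(Z)\,\kappa_{jk}(s(X)-c)\}$, and set $\omega_{jk}=\eta_{jk}[\theta(\cdot,j)]>0$. Given $Z$, treatment $j$ is chosen with probability $\int\varphi(t-u_j)\prod_{r\ne j}\Phi(t-u_r)\,dt$, where $u=s(X)-c$. Differentiating gives
$$\frac{\partial m_j}{\partial c_k}=\omega_{jk}\quad(k\ne j),\qquad \frac{\partial m_j}{\partial c_j}=-\sum_{k\ne j}\omega_{jk}.\tag{A1}$$
Thus $-\partial m/\partial c$ is the Laplacian of a weighted directed graph on $[K]$.

**Step 2: A change of variables.** For a spanning tree $\mathcal T$ of $[K]$ and $j\neq l$, let $\mathrm{pa}_l(j)$ be the neighbor of $j$ on the path to $l$. The directed matrix-tree theorem states that every cofactor in row $l$ of the Laplacian equals
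$$t_l=\sum_{\mathcal T}\prod_{j\ne l}\omega_{j,\mathrm{pa}_l(j)}>0 .$$
Let $r=m/M$. Since the coordinates of $r$ sum to one, the absolute Jacobian of $(c_1,\dots,c_{K-1})\mapsto(r_1,\dots,r_{K-1})$ is
$$\big|\det[\partial_1r,\dots,\partial_{K-1}r,r]\big|=M^{-K}\big|\det[\partial_1m,\dots,\partial_{K-1}m,m]\big|=M^{-K}\sum_lm_lt_l.\tag{A2}$$
This is positive, so $r:\mathbb R^{K-1}\to\Delta$ is a local diffeomorphism. It is proper by (P) and the bounds on $\theta$. It is therefore a covering map, and since $\Delta$ is simply connected, it is a diffeomorphism.

**Step 3: The weighted distribution of the thresholds.** A *configuration* of the first $n-1$ units consists of:

- a spanning tree $\mathcal T$ of $[K]$;
- distinct units $i_e$, one for each edge $e$ of $\mathcal T$;
- a label in $[K]$ for each of the other $n-K$ units, with label $k$ used $a_k-1$ times.

Each tree has $C_a=(n-1)!/\prod_k(a_k-1)!$ configurations. A configuration and the scores determine a vector $c$ through
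$$c_K=0,\qquad c_j-c_k=S_{i_e,j}-S_{i_e,k}\quad\text{for } e=\{j,k\}\in\mathcal T.\tag{A3}$$
We say that the configuration *occurs* if the maximizers of $S_{ik}-c_k$ are exactly the two ends of $e$ when $i=i_e$, and exactly the label of $i$ for each labeled unit.

Suppose that a configuration occurs. For $l\in[K]$, let $\sigma^l$ give each labeled unit its label, and give unit $i_e$ the end of $e$ farther from $l$. This assignment has counts $a-e_l$. Any assignment with these counts has total score at most
$$\sum_{i<n}\max_k(S_{ik}-c_k)+\langle a,c\rangle-c_l,$$
and $\sigma^l$ attains this bound. The bound therefore equals $W_l$, and so $\hat c=c$.

Because $\hat c$ determines all the sets of maximizers, at most one configuration occurs. By (1), the full assignment $\sigma$ gives unit $n$ its maximizer $l$ and assigns the other units by $\sigma^l$.

Let $E$ be the event that some configuration occurs. For each configuration, we integrate over the $K-1$ score differences in (A3). The linear map from $c$ to these differences is a reduced incidence matrix of a tree, so its determinant is $\pm1$. The units are independent, and their contributions to the weighted integral are as follows:

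- unit $n$, on the event that it chooses $l$, contributes $m_l(c)$;
- a unit with label $k$ contributes $m_k(c)$;
- the unit on the edge $\{j,\mathrm{pa}_l(j)\}$ receives treatment $j$ and contributes $\omega_{j,\mathrm{pa}_l(j)}$.

Summing over $l$ and over configurations, we obtain for every measurable $\Psi\ge0$
$$\mathbb E\left[\mathbf 1_E\,\Psi(\hat c)\prod_i\theta(Z_i,\sigma_i)\right]=C_a\int\Psi(c)\prod_km_k^{a_k-1}\sum_lm_lt_l\;dc.\tag{A4}$$
Take $\Psi=M^{-n}H(r)$ with $H\ge0$. Since $\sum_k(a_k-1)=n-K$, equation (A2) turns the right side into
$$C_a\int_\Delta H(r)\prod_kr_k^{a_k-1}\,dr,$$
which is the mean of $H$ under $\mathrm{Dir}(a)$. The choice $\theta\equiv1$ and $H\equiv1$ gives $\Pr(E)=1$. This proves the theorem in the smoothed model.

**Step 4: Removing the smoothing.** Let $\varepsilon\to0$. Each $W_k$ is continuous in the scores, so $\hat c^\varepsilon\to\hat c$. Since $\sigma$ is almost surely unique, $\sigma^\varepsilon=\sigma$ for all small $\varepsilon$. By (C), $m^\varepsilon(\hat c^\varepsilon)\to m(\hat c)$.

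Bounded convergence now gives the identity for every continuous $H$ on the closed simplex. Such functions determine the distribution. ∎

### A.3 Proofs of Corollary 1 and Theorem 2

Apply (2) with $\theta=e^{\lambda g}$. Uniformly in $c$,
$$\log M(c)=\lambda v_g(c)+\lambda^2w_g(c)/2+O(\lambda^3)\qquad(\lambda\to0).$$
Hence $\mathbb E\exp\{\lambda R-n\lambda^2w_g(\hat c)/2+O(\lambda^3)\}=1$. The coefficients of $\lambda$ and $\lambda^2$ give the two moment identities. If $|g|\le1$, Hoeffding's lemma gives $\log M(c)\le\lambda v_g(c)+\lambda^2/2$ for all $\lambda$. This proves Corollary 1.

For Theorem 2, Assumption 3 gives $v_\psi(\hat c)=\tau_a^{\rm fit}$ and $|\psi|\le K$. It also gives
$$\mathbb E\{\psi(Z,j)^2\mid X\}\le K\sum_k(\mathbf 1\{k=j\}-q_k)^2\le2K.\tag{A5}$$
The shares of the fitted rule have mean $\mathbb E\rho(\hat c)=q$. Averaging the middle expression over $j\sim q$ yields
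$$\mathbb E\,w_\psi(\hat c)\le K(1-\|q\|_2^2)\le K-1.$$
The first two claims now follow from Corollary 1.

For the interval, take $\theta=1\pm\lambda\psi$. Then $M(\hat c)\le\exp(\pm\lambda\tau_a^{\rm fit})$. Also $\log(1+u)\ge u-u^2/\{2(1-\lambda K)\}$ for $u\ge-\lambda K$. Thus (2) implies
$$\mathbb E\exp\left\{\pm n\lambda(\hat\tau_a-\tau_a^{\rm fit})-\frac{\lambda^2\sum_i\psi(Z_i,\sigma_i)^2}{2(1-\lambda K)}\right\}\le1 .$$
Apply Markov's inequality to each sign. ∎

### A.4 Proof of Theorem 3

We work first in the smoothed model, with an auxiliary sample of $N$ units and capacities $a=\alpha$. Then $p=\rho(\hat c)$ follows $\mathrm{Dir}(\alpha)$. By Step 2 above with $\theta\equiv1$, the map $\rho$ is a diffeomorphism, so $V$ is continuously differentiable. Put
$$h_{jk}=\eta_{jk}[1],\qquad d_{jk}=\eta_{jk}[Y(j)-Y(k)]/h_{jk}.$$

**The gradient as a least squares solution.** Let $\gamma=\nabla V(\rho(c))$. Differentiating $V(\rho(c))=\mathbb E\,Y(f_c)$ with respect to $c_k$, as in (A1), gives
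$$\sum_{j\ne k}h_{jk}(\gamma_j-\gamma_k)=\sum_{j\ne k}h_{jk}d_{jk}\qquad\text{for every }k.$$
These are the normal equations for minimizing $\sum_{j<k}h_{jk}(\gamma_j-\gamma_k-d_{jk})^2$.

We use Jacobi's formula, a consequence of Cramer's rule and the Cauchy–Binet identity (Ben-Tal and Teboulle, 1990). Suppose that $B$ has full column rank and the rows carry positive weights $h_e$. The formula says that the weighted least squares solution of $B\gamma=d$ is the average of the solutions of the nonsingular square subsystems $B_I\gamma=d_I$, with weights proportional to $\det(B_I)^2\prod_{e\in I}h_e$.

Here, with $\gamma_K=0$, the nonsingular subsystems are the spanning trees, and their determinants are $\pm1$. Let $\gamma^{\mathcal T}$ solve $\gamma_j-\gamma_k=d_{jk}$ on the edges of $\mathcal T$. Then
$$\gamma=\frac{\sum_{\mathcal T}\gamma^{\mathcal T}\prod_{e\in\mathcal T}h_e}{\sum_{\mathcal T}\prod_{e\in\mathcal T}h_e}.\tag{A6}$$

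**The gradient as a conditional expectation.** The calculation leading to (A4), with $\theta\equiv1$, also gives the conditional law of the configuration given $\hat c=c$. The tree has probability proportional to $\prod_{e\in\mathcal T}h_e$. Given the tree, the data of the unit on edge $e$ have law $\eta_e/h_e$.

Let $G_l=\sum_{i<N}Y_i(\sigma^l_i)$. If $e=\{j,k\}$ is a tree edge, then $\sigma^j$ and $\sigma^k$ differ only at $i_e$, and
$$G_k-G_j=Y_{i_e}(j)-Y_{i_e}(k).$$
The conditional mean of this difference is $d_{jk}$. Hence $-\mathbb E(G\mid\hat c,\mathcal T)$ equals $\gamma^{\mathcal T}$ up to a common constant. By (A6), again up to a common constant,
$$\gamma_l=-\mathbb E(G_l\mid\hat c).\tag{A7}$$
Any two of the assignments $\sigma^l$ differ on at most $K-1$ units. So $\max_l\gamma_l-\min_l\gamma_l\le2(K-1)$, which gives
$$|\nabla V|_p\le K-1,\qquad |V(p)-V(p')|\le(K-1)\|p-p'\|_1 .$$

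**Cancellation.** By (1), given the first $N-1$ units, $\sigma_N$ has distribution $p$. Let $R=\sum_{i\le N}Y_i(\sigma_i)-NV(p)$, so that $G_{\sigma_N}-NV(p)=R-Y_N(\sigma_N)$. By (A7) and Jensen's inequality,
$$|\nabla V|_p^2\le\sum_lp_l\{\mathbb E(G_l\mid\hat c)-NV(p)\}^2\le\mathbb E\left[\{R-Y_N(\sigma_N)\}^2\mid\hat c\right].\tag{A8}$$
Corollary 1 with $g(Z,k)=Y(k)$ gives $\mathbb ER^2\le N$. The first bound of the theorem follows by Minkowski's inequality.

The corollary also gives $\mathbb Ee^{\lambda R}\le e^{N\lambda^2/2}$. Integrating over $\lambda\sim\mathcal N(0,1/(2N))$ yields $\mathbb Ee^{R^2/(4N)}\le\sqrt2$. Since $\{R-Y_N(\sigma_N)\}^2\le2R^2+2$, inequality (A8) and Jensen's inequality give
$$\mathbb E\exp\{|\nabla V|_p^2/(8N)\}\le\sqrt2\,e^{1/(4N)}\le2 .$$

**Removing the smoothing.** The functions $V^\varepsilon$ are uniformly Lipschitz and converge pointwise to $V$. So $V$ is Lipschitz, and the gradients converge weakly in $L^2(\Delta)$. The pointwise bound defines a closed convex set and is preserved in the limit. The two integral bounds are preserved by weak lower semicontinuity, because their integrands are nonnegative, continuous, and convex in the gradient. ∎

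### A.5 Proof of Theorem 4

Let $D=\rho(\hat c)$, where $\hat c$ is fitted with capacities $A$, and let $q=A/n$. By conjugacy, $p\mid A\sim\mathrm{Dir}(A)$. By Theorem 1, $D\mid A\sim\mathrm{Dir}(A)$. The two are independent given $A$.

**Part (a).** Theorem 2 gives
$$\mathbb E(\hat\tau_A\mid A)=\mathbb E\{V(D)\mid A\}-\langle q,\mu\rangle=\mathbb E\{\tau(p)\mid A\}.$$
This proves unbiasedness. The first two inequalities in (a) follow from Jensen's inequality. For the last one, write
$$\hat\tau_A-\tau(p)=(\hat\tau_A-\tau_A^{\rm fit})+\{V(D)-V(p)\}+\langle p-q,\mu\rangle.\tag{A9}$$
The first term has second moment at most $2K/n$ by Theorem 2. The third has second moment at most $1/(n+1)$ by the Dirichlet covariance formula.

For the second term we use the Poincaré inequality for the Dirichlet distribution, which is the spectral gap of the Wright–Fisher operator (Shimakura, 1977). For Lipschitz $F$ and $p\sim\mathrm{Dir}(a)$, it states that
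$$\mathbb V\{F(p)\}\le\frac{\mathbb E|\nabla F|_p^2}{\sum_ka_k}.$$
We apply it given $A$ and then average over $A$, which returns $p$ to its marginal law $\mathrm{Dir}(\alpha)$. With $L=\min(N,K^2)$, Theorem 3 gives
$$\mathbb E\{V(D)-V(p)\}^2=2\,\mathbb E\,\mathbb V\{V(p)\mid A\}\le\frac2n\,\mathbb E|\nabla V|_p^2\le\frac{2(\sqrt L+1)^2}{n}.$$
Since $2\le K\le L$, the $L^2$ norm of (A9) is at most $(2\sqrt2+1+1/\sqrt2)\sqrt{L/n}$. This is less than $\sqrt{21L/n}$.

**Part (b).** We may assume that $x\ge1$. We bound the three terms of (A9) in turn.

For the first term, (A5) and $|\psi|\le K$ give, for $\theta=e^{\lambda\psi}$ and $|\lambda|<3/K$,
$$\log M(c)\le\lambda v_\psi(c)+\frac{K\lambda^2}{1-|\lambda|K/3}.$$
By (2) and the usual Bernstein argument, this term exceeds $2\sqrt{Kx/n}+Kx/(3n)$ in absolute value with probability at most $2e^{-x}$.

The third term has the same law as $\langle D-q,\mu\rangle$. By Corollary 1 with $g(z,k)=\mu_k$, it exceeds $\sqrt{2x/n}$ in absolute value with probability at most $2e^{-x}$.

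For the second term, condition on $A$. Divide the coordinates of a uniform point on the unit sphere of $\mathbb R^{2n}$ into blocks of sizes $2A_k$. The squared block lengths follow $\mathrm{Dir}(A)$. The function $V$ then lifts to a Lipschitz function $F$ on the sphere, with $|\nabla F|^2=4|\nabla V|_p^2$.

Join two independent uniform points by a shortest geodesic, whose length is at most $\pi$. By rotation invariance, the point at any fixed fraction of the way is uniform, its unit tangent is uniform in the tangent space, and both are independent of the length. A uniform unit vector $U$ in $\mathbb R^d$ satisfies $\mathbb Ee^{\langle b,U\rangle}\le e^{|b|^2/(2d)}$. Integrating $\nabla F$ along the geodesic, applying Jensen's inequality, and averaging over $A$ gives
$$\mathbb E\,e^{\lambda\{V(D)-V(p)\}}\le\mathbb E\exp\left(\frac{2\pi^2\lambda^2|\nabla V|_p^2}{2n-1}\right).$$
For $\lambda=\pm\sqrt{n/N}/13$, the right side is at most $2$ by Theorem 3. So the second term exceeds $13x\sqrt{N/n}$ in absolute value with probability at most $4e^{-x}$.

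Because $2\le K\le N\le n$, the three thresholds sum to at most $17x\sqrt{N/n}$. ∎

### A.6 Proof of Theorem 5

We use Le Cam's two-point bound. If two data distributions have Kullback–Leibler divergence at most $1/2$ and their targets differ by $d$, every estimator has mean squared error at least $d^2/16$ under one of them. Put $L=\min(N,K^2)$.

**A bound of order $K/n$.** Let $X=(J,\zeta)$, where $J$ is uniform on $[K]$ and $\zeta$ is independently uniform on $[0,1/20]^K$. Let $s_k(X)=\mathbf 1\{k=J\}+\zeta_k$. Outcomes take values $\pm1$, with $\mathbb E\{Y(k)\mid X\}=t\,\mathbf 1\{k=J\}$. We compare $t=\sqrt{K/(2n)}$ with $t=0$. The divergence is at most $nt^2/K=1/2$.

The rule $f_{c(p)}$ maximizes the expected score among all randomized rules with shares $p$. Comparing it with the maximal coupling of $J$ and $p$ gives
$$\Pr\{f_{c(p)}(X)=J\}\ge1-\frac12\sum_k|p_k-1/K|-\frac1{20}.$$
By the Cauchy–Schwarz inequality, $\mathbb E\sum_k|p_k-1/K|\le\sqrt{(K-1)/(N+1)}$. Since $\mu_k=t/K$,
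$$\Gamma_\alpha\ge t\left(1-\frac1K-\frac12\sqrt{\frac{K-1}{K+1}}-\frac1{20}\right)\ge\frac{3t}{20}.$$
When $t=0$ we have $\Gamma_\alpha=0$. The risk is therefore at least a constant times $K/n$, which suffices when $L<96^2$.

**A bound of order $L/n$ when $L\ge96^2$.** Let $X\in[0,1]$ and $s_k(x)=kx$. Put $b=\sqrt L/8\ge12$, and let $Y(k)=y_k(X)$, where $y_k(x)$ is $b(x-k/K)$ truncated to $[-1,1]$.

With $U$ uniform on $[0,1]$ and $t=n^{-1/2}$, we compare $X=U^{1/(1+t)}$ with $X=U$. The divergence is
$$n\{\log(1+t)-t/(1+t)\}\le nt^2/2=1/2.$$
The shift $\beta(u)=u^{1/(1+t)}-u$ satisfies $0\le\beta\le t$ and $\int_0^1\beta\ge t/6$.

In both populations, the unit at quantile $u$ receives treatment $k(u)=\min\{k:p_1+\dots+p_k\ge u\}$. Represent $p$ by sums of $\ell$ consecutive spacings of $N-1$ uniform variables. Then $k(u)=\lceil(B+1)/\ell\rceil$ with $B\sim\mathrm{Bin}(N-1,u)$, and so
$$\mathbb E\left|\frac{k(u)}K-u\right|\le\frac1{\sqrt N}+\frac1K\le\frac2{\sqrt L}.$$
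By Markov's inequality, $b\,|u-k(u)/K|\le1/2$ with probability at least $1/2$. On this event the truncation is inactive in both populations, because $bt\le1/8$. Each $y_k$ is nondecreasing. Hence the shift raises $\mathbb E\,V(p)$ by at least $(b/2)\int\beta$.

The average lottery value is the mean of $K^{-1}\sum_ky_k(X)$. At most $2K/b+1$ of the functions $y_k$ have nonzero slope at any point, so this average has slope at most $2+b/K\le3$. The two values of $\Gamma_\alpha$ therefore differ by at least
$$\left(\frac b2-3\right)\frac t6\ge\frac{bt}{24}=\frac1{192}\sqrt{\frac Ln}.$$

**The remaining claims.** Averaging any estimator of the surface gives an estimator of $\Gamma_\alpha$ with no larger risk. The lower bound therefore transfers to the surface.

For the single budget $(1/K,\dots,1/K)$, repeat both constructions with $p$ fixed and $L=K^2\le n$. In that case $|k(u)/K-u|\le1/K$ deterministically, and the other steps are unchanged. ∎

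### A.7 Complete Randomization and Minimum Scores

**Complete randomization.** Suppose that exactly $n/K$ units are assigned at random to each treatment. Put $Q_{ik}=(\mathbf 1\{\sigma_i=k\}-q_k)Y_i(k)$, and note that $\sum_{i,k}Q_{ik}^2\le n(1-1/K)$.

Given the covariates and potential outcomes, $\hat\tau_a$ has mean $\bar Q=n^{-1}\sum_{i,k}Q_{ik}$. By Neyman's variance formula (Li and Ding, 2017), its conditional variance is at most $K/n$ times the sum over $k$ of the sample variances of $Q_{1k},\dots,Q_{nk}$. This is at most $(K-1)/(n-1)\le K/n$.

Now apply Corollary 1 to the covariates and potential outcomes alone, with $g(Z,j)=Y(j)-\sum_kq_kY(k)$. By the Cauchy–Schwarz inequality, $g^2$ obeys the bound (A5). So $\bar Q-\tau_a^{\rm fit}$ has mean zero and second moment at most $(K-1)/n$.

It follows that $\hat\tau_a-\tau_a^{\rm fit}$ has mean zero and second moment at most $2K/n$. These are the only properties of the design used to prove Theorem 4(a), which therefore remains valid.

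**Minimum scores.** A rule may withhold a treatment from a unit whose score is too low. Let $t(x,k)\in[K]$ be the treatment actually delivered to a unit with covariates $x$ who is allotted a place in treatment $k$. Replace $Y(k)$ by $Y(t(X,k))$ in the definition of $V$, and replace $\mathbf 1\{T=k\}$ by $\mathbf 1\{T=t(X,k)\}$ in $\psi$.

The bounds on outcomes and (A5) are unchanged, so the proofs of Theorems 2–4 apply as written. For $K=2$, let $t$ deliver the control whenever the score is at most a cutoff $c^*$. This recovers the AUPEC of Imai and Li for every $c^*$, and Theorem 4(a) estimates it without bias.
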